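# Causal Identification from Joint Observations of Repeated Quantum Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal identification asks when the effect of an intervention can be computed from observational data. For quantum processes, Friend and Kissinger take the observations to be projective measurements, and hidden common causes then obstruct identification as they do classically. Data come from repeated runs, however, and one projective measurement can act on the systems of several runs. We ask what such joint observations reveal. Classically they add nothing. In the quantum case, for every causal structure, observing runs in pairs identifies the entire process of almost every model, even when the structure is unknown. For arbitrary models, joint observations determine the process exactly up to a reversal of time at some of its loci. For a known structure with $n$ loci, $n$ runs at a time attain this limit, and $n-1$ need not. A reversal can go undetected only at loci that receive white noise. Finally, a single joint observation can carry out an intervention. If the state $\rho$ arriving at a $d$-dimensional locus is not maximally mixed, then with $k$ spare runs the least probability of failing to set the locus to a chosen pure state is $(d-1+o(1))\big((\operatorname{tr}\sqrt\rho)^2/d\big)^k$.

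## 1 Introduction

Causal inference rests on a distinction between watching a system and acting on it. When two variables have an unobserved common cause, the effect of one on the other generally cannot be learned by watching, however many samples are collected [1]. In quantum theory every informative measurement disturbs some states, so the distinction has to be drawn by a definition. Friend and Kissinger [2] draw it at projective measurements. They model a causal scenario by a circuit with holes, called loci, and count a projective measurement at each locus as an observation. They exhibit a structure in which causal influence is unidentifiable, and prove quantum versions of the front-door criterion and of a generalization of it.

Their loci may be composite systems. In particular, $k$ independent runs of a circuit, placed side by side, form another circuit with holes, each of whose loci consists of $k$ copies of an original locus. A projective measurement on such a locus is an observation in the sense of [2]. This article asks whether confounding survives that use of the definition: *what can be identified by observing several runs together?* Classically the question does not arise, since a joint observation of independent samples is a list of separate observations.

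We find that very little confounding survives. Two runs at a time identify the influence of any locus whose incoming state is not maximally mixed. For almost every model of every diagram, they identify the whole process without any knowledge of the diagram. We then determine the ambiguity that remains for arbitrary models, and the number of runs needed to reduce the ambiguity that far. Lastly, we show that a joint observation can physically perform an intervention, and find the optimal error with which it can force a locus into a pure state.

To our knowledge, earlier work on this kind of identification observes one run at a time. Ried et al. [3] showed that coherence and entanglement can separate a direct cause from a common cause. Tolotti, Blank-Matthews and Parzygnat [4] relate the failure of that separation to positivity under partial transposition. Barrett, Friend and Kissinger [5] study Markovian models, and Hayashi [6] studies the causal order of memoryless processes. The identification results here allow arbitrary hidden memory and need no coherence or entanglement in the model.

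Milz, Pollock and Modi [7] describe the part of a multi-time process that rank-one projections can reconstruct. Full reconstruction is possible with a prepared ancilla and unitary control, as in Roy et al. [8]. Projective measurements are also known to be powerful when applied in adaptive sequences [9] or followed by arbitrary channels [10]. Our observer makes one projective measurement per locus, and has no prepared states and no other operations.

Several ideas are borrowed. Reading the adjoint of a map as its time reverse, and connecting reversibility with maximally mixed states, follows Chiribella and Liu [11] and Pienaar [12]. The reason that pairs of runs reveal more is algebraically the reason that real quantum theory lacks local tomography [13]. Our upper bound on the number of runs uses the standard zero-sum argument for invariants of abelian groups [14]. The measurement of Section 6 uses a Feynman–Kitaev clock [15], and draws purity from mixed copies as algorithmic cooling does [16].

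The results have two kinds of consequence. For quantum information, they give complete tomography of generic processes with memory using measurements alone. For causal modeling, they show that the analogy between projective measurement and passive observation depends on a tacit rule that different runs be measured separately.

## 2 Preliminaries

All Hilbert spaces are finite-dimensional. We give the Hermitian operators on $\mathcal H$ the inner product $\langle A,B\rangle=\operatorname{tr}AB$, and write $\mathrm{Op}(\mathcal H)$ for the real-linear maps on this space. The adjoint of $f\in\mathrm{Op}(\mathcal H)$ is $f^*$. We call $f$ *self-adjoint* if $f^*=f$ and *skew* if $f^*=-f$. We have $\mathrm{Op}(\mathcal H\otimes\mathcal K)=\mathrm{Op}(\mathcal H)\otimes\mathrm{Op}(\mathcal K)$ and $(f\otimes g)^*=f^*\otimes g^*$.

Two families of maps recur:
$$\mathrm{Ad}_K(C)=KCK^\dagger,\qquad [B|A](C)=\operatorname{tr}(AC)\,B\quad(A,B\text{ Hermitian}).$$
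Each family spans $\mathrm{Op}(\mathcal H)$. The map $[B|A]$ applies the effect $A$ and then prepares $B$. Its adjoint is $[A|B]$, so taking adjoints exchanges input with output.

An *instrument* is a finite family of completely positive maps whose sum preserves the trace. A *projective measurement* is an instrument $(\mathrm{Ad}_{P_a})_a$, where the $P_a$ are orthogonal projectors summing to $I$. As in [2], all projective measurements are allowed, including the trivial one.

**Proposition 1.** *The maps $\mathrm{Ad}_P$, with $P$ an orthogonal projector, span the self-adjoint elements of $\mathrm{Op}(\mathcal H)$.*

*Proof.* Each $\mathrm{Ad}_P$ is self-adjoint. Conversely, fix a basis $(H_a)$ of the Hermitian operators. Every $f\in\mathrm{Op}(\mathcal H)$ has a unique expansion $f(C)=\sum c_{ab}H_aCH_b$, and the matrix $c$ is Hermitian. By cyclicity of the trace, $f^*$ has matrix $c^{\mathsf T}$. If $f=f^*$, then $c$ is real symmetric. Diagonalizing it writes $f$ as a real combination of maps $\mathrm{Ad}_K$ with $K$ Hermitian. For a spectral decomposition $K=\sum\kappa_iP_i$,
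$$\mathrm{Ad}_K=\sum_i\kappa_i^2\,\mathrm{Ad}_{P_i}+\sum_{i<j}\kappa_i\kappa_j\big(\mathrm{Ad}_{P_i+P_j}-\mathrm{Ad}_{P_i}-\mathrm{Ad}_{P_j}\big).\qquad\square$$

The tensor product of two skew maps is self-adjoint. Observations of a composite system therefore span more than products of observations of its parts.

## 3 Repeated causal models

We use the models of [2], in multilinear notation.

**Definition 1.** A *circuit with holes*, or *diagram*, is a finite acyclic circuit with no open inputs and with all final outputs discarded, in whose wires $n$ gaps $X_1,\dots,X_n$ have been cut. The gaps are its *loci*. A *model* assigns Hilbert spaces to the wires and channels to the boxes. The two sides of $X_i$ carry the same space $\mathcal H_i$, of dimension $d_i\ge2$. The *process* of the model is the multilinear functional $W(f_1,\dots,f_n)$ obtained by filling each $X_i$ with $f_i\in\mathrm{Op}(\mathcal H_i)$.

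Loci omitted from the notation carry the identity map. Models being compared have the same spaces $\mathcal H_i$, but their hidden wires may have different dimensions. A locus is a *descendant* of $X_j$ if a directed path leads to it from $X_j$. Discarding the outputs of a trace-preserving map is the same as discarding its inputs, so every process satisfies $W(\mathrm{id},\dots,\mathrm{id})=1$ and the following causality property.

> **(C)** If all descendants of $X_j$ carry the identity, then $W$ depends on $f_j$ only through $\operatorname{tr}\circ f_j$, whatever the remaining loci carry.

In particular, $W(f\text{ at }X_j)=\operatorname{tr}f(\rho_j)$ for a state $\rho_j$, the *undisturbed state* at $X_j$. If $X$ is not a descendant of $Y$, the *interventional channel* from $X$ to $Y$ sends a map $f$ at $X$ to the resulting unnormalized state at $Y$. It is specified by the numbers $W(f\text{ at }X,\ \mathrm{Ad}_P\text{ at }Y)$.

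Writing $\mathrm{Ch}(f)$ for the Choi matrix, any real multilinear $W$ has the form $\operatorname{tr}[\Omega\bigotimes_i\mathrm{Ch}(f_i)]$ for a unique Hermitian matrix $\Omega$. For a process, $\Omega\ge0$. If $\Omega$ is positive definite, the model is positive in the sense of [2].

The diagram with the most confounding is the *chain* $C_n$. Its boxes and loci alternate as $b_1,X_1,b_2,X_2,\dots,b_n,X_n$, and a hidden wire joins each box to the next. We use the realization theorem for quantum combs [17] in this form.

> **(R)** A multilinear $W$ is the process of a model of $C_n$ if and only if $\Omega\ge0$, $W(\mathrm{id},\dots,\mathrm{id})=1$, and, for each $j$, the value $W(f_1,\dots,f_j,\mathrm{id},\dots,\mathrm{id})$ depends on $f_j$ only through $\operatorname{tr}\circ f_j$.

Running a model $k$ times independently and in parallel gives a model with loci $\mathcal H_i^{\otimes k}$ and process $W^{\otimes k}$. On arguments that are products across the runs, $W^{\otimes k}$ is the product of the $k$ values of $W$.

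**Definition 2.** The *$k$-run data* of a model are the probabilities
$$W^{\otimes k}(\mathrm{Ad}_{P_1},\dots,\mathrm{Ad}_{P_n}),$$
where each $P_i$ ranges over the projectors on $\mathcal H_i^{\otimes k}$. They *determine* a quantity within a class of models if all models in the class with these data agree on it.

Thus $k$ is the number of runs measured together. As usual in identification, the probabilities themselves are taken as known. The one-run data are the observational data of [2], and the $k$-run data include the data for fewer runs. Classically, an observation outcome on $k$ runs is a diagonal $0/1$ matrix, hence a sum of products of one-run outcomes. Classical $k$-run data are therefore functions of the one-run data.

Suppose $k$ of the runs are left unmeasured at every locus but $X_j$. We call them *spare runs* for $X_j$. Each supplies a copy of $\rho_j$ and then discards its system. By linearity, an outcome $P$ at $X_j$ acts on the remaining runs as the map
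$$C\longmapsto\operatorname{tr}_{\rm spare}\big[P\,(C\otimes\rho_j^{\otimes k})\,P\big].\tag{1}$$

**Definition 3.** For $S\subseteq[n]=\{1,\dots,n\}$, the *time reversal of $W$ at $S$* is the functional $W^S$ obtained by replacing $f_i$ with $f_i^*$ for each $i\in S$.

The functional $W^S$ need not be a process. Regard subsets of $[n]$ as vectors in $\mathbb F_2^n$. For $\chi\subseteq[n]$, let $W_\chi$ be $W$ evaluated on the skew parts of the arguments in $\chi$ and the self-adjoint parts of the others. Then
$$W^S=\sum_\chi(-1)^{|S\cap\chi|}W_\chi.$$

**Proposition 2.** *The $k$-run data of $W$ determine, and are determined by,*
$$2^{-n}\sum_{S}(W^S)^{\otimes k}=\sum_{\chi_1+\dots+\chi_k=0}W_{\chi_1}\otimes\dots\otimes W_{\chi_k}.\tag{2}$$
*Two processes have the same $k$-run data if and only if they agree on each summand on the right. In particular, equal two-run data imply $W'_\emptyset=W_\emptyset$ and $W'_\chi=\pm W_\chi$ for every $\chi$.*

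*Proof.* By Proposition 1, the data are equivalent to the values of $W^{\otimes k}$ on self-adjoint arguments. The left side of (2) is $W^{\otimes k}$ evaluated on the self-adjoint parts of its $n$ arguments. Expanding each $W^S$ and summing over $S$ gives the right side. Distinct summands lie in distinct joint eigenspaces of the reversals of single loci in single runs, so the sum determines each summand. Finally, $v\otimes v=v'\otimes v'$ implies $v'=\pm v$, and $W_\emptyset$ is given by the one-run data. $\square$

Our explicit examples have qubit loci. Let $\pi_{\pm1}=(I\pm Z)/2$. Let $p(x|x')$ be a strictly positive conditional distribution on strings of signs, whose marginal on $x_1,\dots,x_j$ depends only on $x'_1,\dots,x'_{j-1}$. It defines a positive model of $C_n$. Box $b_j$ measures the qubit leaving $X_{j-1}$ to obtain $x'_{j-1}$, samples $x_j$ given the history, prepares $\pi_{x_j}$, and passes the history along its hidden wire. The process is
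$$W(f_1,\dots,f_n)=\sum_{x,x'}p(x|x')\prod_i\langle\pi_{x_i'},f_i(\pi_{x_i})\rangle.$$
Time reversal at $X_i$ exchanges $x_i$ and $x_i'$ in $p$. We write $y$ for the last sign $x_n$.

**Example 1.** For $|a|+2|c|<1$, consider the model of $C_2$ given by
$$p(x_1,y|x_1')=\tfrac14\big(1+ax_1+c(x_1-x_1')y\big).$$
The last term is odd under reversal at $X_1$, so the one-run data do not depend on $c$. Yet setting $X_1$ to $x_1'$ gives $y$ the mean $-cx_1'$.

The same failure occurs for every model of $C_2$ with $\Omega$ positive definite. Take nonzero traceless $A$ and $B$, and add to $W$ a small multiple of
$$\big(\langle I,f_1(A)\rangle-\langle A,f_1(I)\rangle\big)\operatorname{tr}f_2(B).$$
By (R), the result is a process. The added term vanishes for self-adjoint $f_1$, so the one-run data are unchanged. It changes the effect of preparing any state $\tau$ with $\operatorname{tr}A\tau\ne0$.

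## 4 Two-run scenarios

In one run, a rank-one outcome prepares the same state that it detects. A second run separates the two.

**Proposition 3.** *Suppose the undisturbed state $\rho$ at $X$ is not maximally mixed. Then the two-run data determine the value of $W$ on an arbitrary map at $X$ and self-adjoint maps elsewhere, by a formula that does not depend on the diagram. In particular, they determine every interventional channel from $X$. Only rank-one projectors are needed at $X$.*

*Proof.* The one-run data give $\rho$. Use the second run as a spare, and project onto a unit vector $\sum V_{ab}|a\rangle|b\rangle$ at $X$. By (1), the map applied to the first run is
$$\big[\,VV^\dagger\ \big|\ V\rho^{\mathsf T}V^\dagger\,\big].$$
Take $V=\tau^{1/2}U$, with $\tau$ a full-rank state and $U$ unitary. The state prepared is $\tau$, and the effect is $\tau^{1/2}U\rho^{\mathsf T}U^\dagger\tau^{1/2}$.

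The operators $U\rho^{\mathsf T}U^\dagger$ span all Hermitian operators. Indeed, exchanging two eigenvectors with different eigenvalues and subtracting gives a nonzero multiple of $P-P'$, for any orthogonal pair of rank-one projectors. These differences span the traceless operators, and $\rho^{\mathsf T}$ has trace one.

Linear combinations of outcomes therefore give $[\tau|A]$ for every Hermitian $A$ and every full-rank state $\tau$. These maps span $\mathrm{Op}(\mathcal H)$. Apply Proposition 1 at the other loci. $\square$

In Example 1, $\rho=(I+aZ)/2$. Measure the two copies of $X_1$ in the Bell basis. The outcome $(|00\rangle+|11\rangle)/\sqrt2$ applies $[\,I/2\mid\rho/2\,]$ to the first run. Conditional on this outcome, the mean of $y$ in that run is
$$\frac{ac}{1+a^2}.$$
This identifies $c$ whenever $a\neq0$, although every box in the model measures and prepares in a fixed basis.

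To treat simultaneous interventions in this way, one would use a separate spare run for each locus. Almost always, two runs in total are enough.

**Proposition 4.** *Fix any diagram and the dimensions of its wires. For every model outside a closed set of measure zero, the two-run data determine the entire process among all models of all diagrams with the same loci.*

The measure is Lebesgue measure on the convex set of assignments of channels to boxes.

*Proof.* For each system-type that occurs at a locus, put $E=I/\sqrt d$ and fix a traceless Hermitian $A$ of norm one. Define
$$\alpha=[E|A]-[A|E],\qquad g=[E+A\,|\,A].$$
Then $\alpha$ is skew and $\operatorname{tr}\circ g^*=0$. Consider the conditions
$$W\big(g\text{ at }X_j,\ \alpha\text{ at each }X_i\text{ with }i\in\chi\setminus\{j\}\big)\ne0\qquad\text{for all }j\in\chi\subseteq[n].\tag{3}$$

First we show that (3) suffices. Let $W'\ne W$ be the process of a model of any diagram $D'$, with the same two-run data as $W$. Choose $\chi$ minimal under inclusion with $W'_\chi\ne W_\chi$. By Proposition 2, $\chi\neq\emptyset$ and $W'_\chi=-W_\chi$. Choose $j\in\chi$ such that $X_j$ has no descendant in $\chi$ in the diagram $D'$.

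Let $w(f)$ be the left side of (3) with $f$ in place of $g$, and define $w'$ likewise from $W'$. For self-adjoint $f$, the number $w(f)$ is a value of $W_{\chi\setminus\{j\}}$. For skew $f$, it is a value of $W_\chi$. Hence
$$w'(g+g^*)=w(g+g^*),\qquad w'(g-g^*)=-w(g-g^*).$$
Subtracting gives $w'(g^*)=w(g)$. But $w'(g^*)=0$ by (C) for $D'$, which contradicts (3).

Next we show that (3) holds almost everywhere. Its left sides are polynomials in the entries of the channels, so it suffices to find one model in which none vanishes. Let every box discard its inputs and prepare a product state. On each wire arriving at a locus, let that state be proportional to $E+\delta A$, for a small $\delta>0$.

The circuit then splits into strings of consecutive loci, each starting with such a state and ending with a trace. The maps $\mathrm{id}$, $\alpha$ and $g$ preserve the set $\{sE+tA:st\ne0\}$, because
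$$\alpha(sE+tA)=tE-sA,\qquad g(sE+tA)=tE+tA.$$
Every element of this set has nonzero trace, so (3) holds in this model. $\square$

## 5 The general case of many runs

We now drop all genericity assumptions.

**Proposition 5.** *Let $W$ and $W'$ be processes with the same $n\ge2$ loci, possibly from different diagrams. The following are equivalent.*

1. *They have the same $k$-run data for every $k$.*
2. *They have the same $(n+1)$-run data.*
3. *$W'=W^S$ for some $S\subseteq[n]$.*

*If $X_n$ has no descendants in either diagram, then equal $n$-run data already imply $W'=W^S$ for some $S\subseteq[n-1]$. In particular, $n$ runs suffice for two models of the same diagram.*

*Proof.* Condition 3 implies condition 1 by (2), and condition 1 implies condition 2.

Assume condition 2, and let $\Sigma=\{\chi:W_\chi\ne0\}$. By Proposition 2, $W'_\chi=0$ outside $\Sigma$, and $W'_\chi=s(\chi)W_\chi$ on $\Sigma$ for certain signs $s(\chi)$, with $s(\emptyset)=1$. Choose within $\Sigma$ a basis of its span. By linear algebra over $\mathbb F_2$, there is an $S$ with $s(\beta)=(-1)^{|S\cap\beta|}$ for each basis element $\beta$.

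Any $\chi\in\Sigma$ is a sum $\beta_1+\dots+\beta_l$ of $l\le n$ basis elements. The tensor $W_\chi\otimes W_{\beta_1}\otimes\dots\otimes W_{\beta_l}$ is nonzero and is determined by the $(l+1)$-run data. Therefore
$$s(\chi)=s(\beta_1)\cdots s(\beta_l)=(-1)^{|S\cap\chi|},$$
and $W'=W^S$.

For the last claim, apply this argument only to the sets $\chi\subseteq[n-1]$. Now $l\le n-1$, so $n$ runs give an $S\subseteq[n-1]$ such that $W'$ and $W^S$ agree whenever $f_n$ is self-adjoint. By (C), both depend on $f_n$ only through $\operatorname{tr}\circ f_n$. Every functional $\operatorname{tr}(A\,\cdot)$ arises from a self-adjoint $f_n$, namely $\sum\kappa_i\mathrm{Ad}_{P_i}$ for $A=\sum\kappa_iP_i$. Hence $W'=W^S$. $\square$

The number $n$ cannot be lowered. For $n=2$ this is shown by Example 1 with $a\ne0$.

**Example 2.** Let $n\ge3$ and $m=n-1$. Take $a,c>0$ with $ma+2^mc<1$, and define two positive models of $C_n$ by
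$$p_\pm=2^{-n}\Big(1+a\sum_{i\le m}x_i\ \pm\ c\,y\prod_{i\le m}(x_i-x_i')\Big).$$
Setting the first $m$ loci to $x'$ gives $y$ the mean $\pm c\prod_i(-x_i')$, so the models predict opposite effects.

Decompose their processes $W_\pm$ under reversals of the first $m$ loci only. The nonzero components are indexed by $\emptyset$, the singletons, and $[m]$. The two models differ only in the sign of the last component. A list of these indices that sums to zero and contains $[m]$ an odd number of times must contain every singleton, so its length is at least $n$.

For $k<n$, the sums $\sum_{S\subseteq[m]}(W_\pm^S)^{\otimes k}$ therefore agree. Averaging also over reversal at $X_n$ shows that the $k$-run data agree. If the $n$-run data agreed, then $W_-=W_+^S$ for some $S\subseteq[m]$. The singleton components force $S=\emptyset$, a contradiction.

It remains to decide when a reversed process is again a process.

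**Definition 4.** A locus $X_j$ is *white* in a model if
$$W(h,\ f\text{ at }X_j)=W(h)\operatorname{tr}f(I/d_j)$$
for all $f$ and all assignments $h$ of maps to the other loci that put the identity at the descendants of $X_j$.

In words, the state arriving at a white locus is maximally mixed whatever is done or seen at its non-descendants. For traceless $A$, put $g_A=[\,I/d_j\mid A\,]$. By (C), $X_j$ is white if and only if $W(h,g_A)=0$ for all such $h$ and $A$. Since $\operatorname{tr}\circ g_A^*=0$, every model of the diagram satisfies
$$W(h,\ g_A^*\text{ at }X_j)=0.\tag{4}$$

**Proposition 6.** *Let $W$ be the process of a model of $D$. If $W^S$ is also the process of a model of $D$, then every locus in $S$ is white, and the partial transpose of $\Omega$ on both wires of all loci in $S$ is positive semidefinite. For $D=C_n$, the converse holds.*

*Proof.* For $j\in S$, equation (4) for $W^S$ says that $W(\tilde h,g_A)=0$, where $\tilde h$ is $h$ with adjoints taken at the loci in $S$. As $h$ ranges over the allowed assignments, so does $\tilde h$. Thus $X_j$ is white.

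The matrix $\mathrm{Ch}(f^*)$ is the transpose of $\mathrm{Ch}(f)$ with its two tensor factors exchanged, as one checks on $f=\mathrm{Ad}_K$. Hence the matrix of $W^S$ is unitarily equivalent to the stated partial transpose. This gives the second condition.

For the converse, positivity and normalization hold, and we check the last condition of (R). For $j\notin S$ it is inherited from $W$. For $j\in S$, whiteness shows that $W^S(f_1,\dots,f_j,\mathrm{id},\dots,\mathrm{id})$ depends on $f_j$ only through $\operatorname{tr}f_j^*(I)=\operatorname{tr}f_j(I)$. This number is determined by $\operatorname{tr}\circ f_j$. $\square$

Propositions 5 and 6 list exactly the models of a chain that joint observations cannot distinguish. For every diagram, they show that *a process with no white locus is determined by its $n$-run data* among the models of that diagram.

The partial-transpose condition is a many-locus form of the mechanism in [3, 4]. The counterexample of [2] meets both conditions. Its locus $X$ receives a maximally mixed qubit, and $Y$ is a noisy copy of the outgoing bit in one model and of the incoming bit in the other. Those two models are time reverses at $X$, so no number of runs distinguishes them.

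When only a few loci are to be intervened on, the number of runs does not depend on the size of the diagram.

**Proposition 7.** *Let $J$ be a set of loci, none of which is white in a given model of $D$. Among models of $D$, the $(2|J|+1)$-run data determine $W(f_1,\dots,f_n)$ whenever the maps outside $J$ are self-adjoint. In particular, three runs determine every interventional channel from a locus that is not white.*

*Proof.* For each $j\in J$, choose $g_j=g_{A_j}$ and an assignment $h^j=(h^j_l)_{l\ne j}$ as in Definition 4, with
$$c_j=W(h^j,\ g_j\text{ at }X_j)\ne0.$$
By multilinearity, we may take each $h_l^j$ to be self-adjoint or skew.

Label the runs $0$, $(j,1)$ and $(j,2)$, for $j\in J$. At $X_l$, place the tensor product of the following maps.

- For each $j\in J\setminus\{l\}$, use $h^j_l\otimes h^j_l$ on runs $(j,1)$ and $(j,2)$.
- If $l\notin J$, use $f_l$ on run $0$.
- If $l\in J$, use $f_l\otimes g_l+f_l^*\otimes g_l^*$ on runs $0$ and $(l,1)$, and $g_l+g_l^*$ on run $(l,2)$.

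Every factor is self-adjoint, so the resulting value of $W^{\otimes(2|J|+1)}$ is a fixed linear combination of the data. On expanding it, each term containing some $g_j^*$ vanishes by (4). The value is therefore
$$W(f_1,\dots,f_n)\prod_{j\in J}c_j^2.$$
This identity holds in every model of $D$, with that model's own numbers $c_j$. Taking all $f_l=\mathrm{id}$ shows that the data determine $\prod c_j^2$, which is nonzero. Divide by it. $\square$

**Example 3.** Three runs can be necessary. For $a,c>0$ with $2a+2c<1$, consider the models of $C_3$ given by
$$p_\pm=\tfrac18\big(1+a(x_1-x_1')x_2\pm c(x_2-x_2')y\big).$$
Under reversals of the first two loci, they differ only in the sign of the component indexed by $\{2\}$. Their two-run data therefore agree. Setting $X_1$ to $x_1'$ gives $x_2$ the mean $-ax_1'$, so $X_2$ is not white. Setting $X_2$ alone to $x_2'$ gives $y$ the mean $\mp cx_2'$, so the interventional channels from $X_2$ to $X_3$ differ.

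## 6 Interventions carried out by observation

So far, interventional probabilities have been computed from observational ones. We now ask whether one observation can perform the intervention itself.

Fix a locus of dimension $d$ with undisturbed state $\rho$. Take $m$ target runs, whose systems at this locus form a space $\mathcal K$ of dimension $M=d^m$. Take $k$ spare runs, which supply $\sigma=\rho^{\otimes k}$ on a space of dimension $L=d^k$. By (1), a projective measurement on all these systems induces an instrument on $\mathcal K$. The measurement may depend on $\rho$, which the one-run data give, and we may ignore part of its outcome.

Let $\sigma_s$ and $|s\rangle$, for $1\le s\le L$, be the eigenvalues and eigenvectors of $\sigma$. Put
$$F=\frac{(\operatorname{tr}\sqrt\rho)^2}{d},\qquad z_s=\frac{L\sqrt{\sigma_s}}{\operatorname{tr}\sqrt\sigma}.$$
The number $F$ is the fidelity of $\rho$ with $I/d$, so $F<1$ unless $\rho$ is maximally mixed. We have
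$$\sum_sz_s=L,\qquad\sigma_s=F^kz_s^2/L.\tag{5}$$

**Definition 5.** An instrument $(\mathcal I_a)$ on $\mathcal K$ has *width at most $r$* if there are a projective measurement $(Q_a)$ and a unitary $U$ on $\mathcal K\otimes\mathbb C^r$ such that
$$\mathcal I_a(C)=\operatorname{tr}_{\mathbb C^r}\mathrm{Ad}_{UQ_a}\big(C\otimes|0\rangle\langle0|\big).$$

An instrument with $r$ Kraus operators $K_j$ in total has width at most $r$. To see this, extend $\xi\otimes|0\rangle\mapsto\sum_jK_j\xi\otimes|j\rangle$ to a unitary $U$. Then put $Q_a=U^\dagger(I\otimes\sum_j|j\rangle\langle j|)U$, summing over the $j$ that belong to outcome $a$. Measuring in one basis and preparing the corresponding vector of another basis has width one, in any dimension.

**Proposition 8.** *For every instrument $\mathcal I$ of width at most $r$, some projective measurement with $k$ spare runs induces $(1-\eta)\mathcal I+\eta\,\mathcal I'$, where $\mathcal I'$ is an instrument and $0\le\eta\le2rF^k$.*

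*Proof.* Let $\ell_s\ge0$ be integers with $r\sum_s\ell_s\le L$. For each $s$ with $\ell_s\ge1$, choose a set of $r\ell_s$ eigenvectors containing $|s\rangle$, with these sets pairwise disjoint. Identify the span of this set with $\mathbb C^r\otimes\mathbb C^{\ell_s}$ so that $|s\rangle=|0\rangle|0\rangle$.

Consider one block $\mathcal K\otimes\mathbb C^r\otimes\mathbb C^{\ell}$. Put $U_0=I$ and $U_t=U$ for $1\le t<\ell$. With $\omega=e^{2\pi i/\ell}$ and $0\le b<\ell$, define
$$\Gamma=\sum_tU_t\otimes|t\rangle\langle t|,\qquad|\phi_b\rangle=\frac1{\sqrt\ell}\sum_t\omega^{bt}|t\rangle,\qquad P_{a,b}=\Gamma\big(Q_a\otimes|\phi_b\rangle\langle\phi_b|\big)\Gamma^\dagger.$$
The projectors of all blocks, together with the projector onto their complement, form a projective measurement. We report only $a$, assigning an arbitrary value on the complement.

For $\xi\in\mathcal K\otimes\mathbb C^r$,
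$$P_{a,b}(\xi\otimes|0\rangle)=\frac1\ell\sum_t\omega^{bt}\,U_tQ_a\xi\otimes|t\rangle.$$
Trace out the spare systems and sum over $b$. The eigenvector $|s\rangle$ then induces
$$(1-1/\ell_s)\,\mathcal I+(1/\ell_s)\,\mathcal I^0,\tag{6}$$
where $\mathcal I^0$ is the instrument of Definition 5 with $U$ omitted. Each eigenvector with $\ell_s=0$ induces some other instrument. We may thus take $\eta=\sum_s\sigma_s/\max(\ell_s,1)$.

Choose $\ell_s=\lfloor z_s/r\rfloor$. Then $\max(\ell_s,1)\ge z_s/(2r)$, and (5) gives $\eta\le2rF^k$. $\square$

For width one, the bound does not depend on the number of target runs. Suppose no undisturbed state is maximally mixed, and let $F_i$ be the fidelity at $X_i$. Consider an experiment on $m$ runs that measures and re-prepares each locus in prescribed bases. Such experiments suffice for full process tomography. Giving each locus its own spare runs, one joint observation reproduces the experiment's outcome distribution to total variation distance $\delta$ using
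$$m+\sum_{i=1}^n\left\lceil\frac{\ln(2n/\delta)}{\ln(1/F_i)}\right\rceil$$
runs. The cost of observing instead of experimenting is an additive term independent of $m$.

We finish with the surgical intervention, which discards the incoming state and prepares a pure state $\psi$. It is the example used in [2] to separate interventions from observations.

**Definition 6.** The *failure probability* of a projective measurement is the largest probability, over incoming states on $\mathcal K$, that the outgoing system is found orthogonal to $\psi$. No outcome is postselected. Let $\varepsilon$ be the infimum of this quantity over all projective measurements on the target and spare systems.

**Proposition 9.** *Put $\Lambda=L/(M-1)$ and*
$$\beta=\min\Big\{\sum_s\frac{\sigma_s}{1+y_s}\ :\ y_s\ge0,\ \sum_sy_s\le\Lambda\Big\}.$$
*Then $\beta\le\varepsilon\le3\beta$.*

*Proof.* For the lower bound, take any projective measurement, and put
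$$\mathcal P=\sum_a\mathrm{Ad}_{P_a},\qquad\Pi=I-|\psi\rangle\langle\psi|,\qquad G=\mathcal P(\Pi\otimes I).$$
Then $0\le G\le I$, and $G$ commutes with every $P_a$. Choose an orthonormal basis $v_1,\dots,v_{M-1}$ of the range of $\Pi$, and let $e_{is}=\langle v_i,s|G|v_i,s\rangle$. Since $\mathcal P$ is self-adjoint, the failure probability on input $v_i$ is $\sum_s\sigma_se_{is}$.

For $t>0$, the operator $(G+tI)^{-1}$ is fixed by $\mathcal P$. Jensen's inequality and self-adjointness of $\mathcal P$ give
$$\sum_{i,s}\frac1{e_{is}+t}\le\operatorname{tr}\big[(\Pi\otimes I)(G+tI)^{-1}\big]=\operatorname{tr}\big[G(G+tI)^{-1}\big]\le ML.$$
Letting $t\to0$ shows that all $e_{is}$ are positive and that $\sum_{i,s}1/e_{is}\le ML$. Let $e_s$ be the mean of $e_{is}$ over $i$. By convexity, $\sum_s1/e_s\le ML/(M-1)$. The numbers $y_s=1/e_s-1$ are thus nonnegative and sum to at most $\Lambda$. The failure probability is at least $\sum_s\sigma_se_s\ge\beta$.

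For the upper bound, use the construction of Proposition 8 with $r=M$. Identify $\mathbb C^r$ with $\mathcal K$ so that $|0\rangle=\psi$, and let $U$ be the swap. Let $(Q_a)$ measure $\mathcal K$ in a basis whose vectors all have squared overlap $1/M$ with $\psi$. Then $\mathcal I$ never fails, and $\mathcal I^0$ fails with probability $1-1/M$. By (6), whenever $M\sum_s\ell_s\le L$,
$$\varepsilon\le\sum_{\ell_s\ge1}\sigma_s\frac{1-1/M}{\ell_s}+\sum_{\ell_s=0}\sigma_s.\tag{7}$$

Take an optimal $y$, and put $u_s=(1-1/M)y_s$ and $\ell_s=\lfloor u_s\rfloor$. The constraint on the $\ell_s$ holds. If $u_s\ge1$, then $\ell_s\ge(1+u_s)/3$, so $(1-1/M)/\ell_s\le3/(1+y_s)$. If $u_s<1$, then $y_s<2$, so $1\le3/(1+y_s)$. Hence (7) is at most $3\beta$. $\square$

Since $\beta>0$, no observation on finitely many runs is exactly a surgical intervention. The next result gives the rate at which the difference vanishes. Write $p$ for the spectrum of $\rho$, and $H$ and $\mathrm{KL}$ for Shannon entropy and relative entropy in natural units.

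**Proposition 10.** *Suppose $\rho$ is not maximally mixed, and let $k\to\infty$.*

1. *For fixed $m$,*
$$\varepsilon=\big(d^m-1+o(1)\big)F^k.$$
2. *For $m=\lceil\gamma k\rceil$ with $0<\gamma<1$, and $R=(1-\gamma)\ln d$,*
$$-\frac1k\ln\varepsilon\ \longrightarrow\ \min_\nu\Big(\mathrm{KL}(\nu\|p)+\max\{0,R-H(\nu)\}\Big),$$
*where $\nu$ ranges over distributions on $d$ points. Moreover, $\varepsilon\to0$ exponentially if $\gamma<1-H(p)/\ln d$, and $\varepsilon\to1$ if $\gamma>1-H(p)/\ln d$.*

*Proof.* Index the eigenvectors of $\sigma$ by strings $s\in[d]^k$.

For the first claim, the distribution $q_s=z_s/L$ is the $k$-fold product of the distribution $\bar q$ proportional to $\sqrt p$. Since $\bar q$ is not uniform, the law of large numbers gives $k^{-1}\ln z_s\to\ln d-H(\bar q)>0$ in $q$-probability. In particular, $z_s\to\infty$ in $q$-probability. By (5), $\sigma_s=F^kq_sz_s$.

Put $\ell_s=\lfloor z_s/M\rfloor$ in (7). This gives $\varepsilon\le F^k\sum_sq_s\theta(z_s)$, where
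$$\theta(z)=\begin{cases}z,&z<M,\\ (1-1/M)\,z/\lfloor z/M\rfloor,&z\ge M.\end{cases}$$
The function $\theta$ is bounded by $2M$ and tends to $M-1$ at infinity. Hence $\limsup\varepsilon/F^k\le M-1$.

Conversely, fix $z>0$ and let $T=\{s:z_s\ge z\}$, so that $|T|\le L/z$. Cauchy–Schwarz, applied with an optimal $y$, gives
$$\beta\,(|T|+\Lambda)\ge\Big(\sum_{s\in T}\sqrt{\sigma_s}\Big)^2=LF^kq(T)^2.$$
Since $q(T)\to1$, we obtain $\liminf\varepsilon/F^k\ge\big(1/z+1/(M-1)\big)^{-1}$. Let $z\to\infty$.

For the second claim, $\Lambda=e^{kR+O(1)}$. Let $T_\nu$ be the set of strings with empirical distribution $\nu$. We use the standard estimates for types [18]. There are at most $(k+1)^d$ nonempty classes, each satisfies
$$(k+1)^{-d}e^{kH(\nu)}\le|T_\nu|\le e^{kH(\nu)},$$
and $\sigma_s=e^{-k(H(\nu)+\mathrm{KL}(\nu\|p))}$ on $T_\nu$. Write $\sigma(T_\nu)$ for the total weight of the class, and put
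$$b=\sum_\nu\frac{\sigma(T_\nu)}{1+\Lambda/|T_\nu|}.$$

Within each class the $y_s$ sum to at most $\Lambda$, so convexity gives $\beta\ge b$. Sharing $\Lambda/(k+1)^d$ equally within each class gives $\beta\le(k+1)^db$. Up to factors polynomial in $k$, the term of $b$ indexed by $\nu$ is
$$\exp\Big(-k\big(\mathrm{KL}(\nu\|p)+\max\{0,R-H(\nu)\}\big)\Big).$$
Only distributions on the support of $p$ contribute. On that compact set the exponent is continuous and the types become dense, so Proposition 9 gives the limit.

The minimum is positive exactly when $R>H(p)$. If $R<H(p)$, the types near $p$ have total weight tending to one and satisfy $\Lambda/|T_\nu|\to0$ uniformly. Then $b\to1$, and so $\varepsilon\to1$. $\square$

The threshold in the second claim is the entropy limit of reversible algorithmic cooling [16], reached here by a single projective measurement. The exponent is the expression known in source coding as the random-coding exponent [18]. In the present problem it is exact at every rate.

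## 7 Conclusion

When projective measurements may span several runs, the obstruction to quantum causal identification shrinks from a continuum of confounded explanations to a choice of time direction at each locus. Within a given diagram, any departure from white noise at a locus settles that choice. A departure in the undisturbed state also lets an observation act as an intervention, with an error governed by that state's fidelity with the maximally mixed state. Criteria such as the quantum front-door criterion remain necessary tools when runs must be measured separately or when the relevant loci are white.

The results assume independent, identical runs whose systems can be brought together at each locus. Three questions remain open here. Proposition 6 is an equivalence for chains, but for a sparser diagram the reversed process must also factor through that diagram, and we have not characterized when it does. The measurements of Section 6 are designed with knowledge of $\rho$, and we have not determined what is lost without it. Finally, we have not bounded the circuit complexity of those measurements.
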